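\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\Rad}{\mathfrak{R}_{\mathcal{S}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\bp}{\mathbf{p}}

\begin{document}

\title{The Cost of Learning Dropout Rates: Rademacher Lower Bounds for GNNs with Node-Wise Masks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
FlexiDrop trains the dropout rates of a graph neural network (GNN) together with its weights. Its penalty is a product of norms, taken from a Rademacher bound that is stated for fixed rates and has a factor $2^L$ in the depth $L$. We ask how small this factor can be once the rates are learned. We study mask-averaged networks with penalty at most $\rho$, bounded features, fixed row-stochastic aggregation, and masks that are independent across nodes. For a ReLU architecture of width two, with $L\ge3$ and $N\ge(2L)^4$, we construct $N$-node directed graphs on which the Rademacher complexity is at least a constant times $\rho\sqrt{L\min\{\log L,\log\log N\}/N}$. The same architecture has complexity $O(\rho/\sqrt N)$ for every fixed choice of rates. For ReLU networks of bounded width, we prove an upper bound on every graph with the minimum replaced by a maximum. The worst-case order is therefore $\rho\sqrt{L\log L/N}$ when $\log N$ and $L$ are polynomially related, and the factor $\sqrt L$ known for deterministic networks is unattainable. For a specially constructed Lipschitz activation, no bound $O(\rho/\sqrt N)$ holds even at depth two. The lower bounds do not cover masks shared by all nodes.
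\end{abstract}

\section{Introduction}
Graph neural networks are usually trained with dropout~\cite{srivastava,kipf}, and their accuracy depends on the dropout rates. Searching over these rates is expensive, especially when each layer or feature has its own.

Zhou, Liu and Zhao~\cite{flexidrop} proposed FlexiDrop, which learns the rates instead. Let $W^{(l)}$ be the weight matrix of layer $l$, and let $\bp^{(l)}$ be its vector of retention probabilities. FlexiDrop adds to the empirical loss a multiple of
\begin{equation}\label{eq:pen}
\pen(W,\bp):=\prod_{l=1}^{L}\max_j\|W^{(l)}(:,j)\|_2\,\|\bp^{(l)}\|_2 ,
\end{equation}
and minimizes over both $W$ and $\bp$. The justification is Theorem~5 of~\cite{flexidrop}. For $N$ nodes, $C$ classes and $d$ features bounded by one, it bounds the Rademacher complexity by $2^LC\sqrt{2\log(2d)/N}$ times this product of norms.

The factor $2^L$ is the natural target for improvement. For deterministic feedforward networks, Golowich, Rakhlin and Shamir~\cite{grs} reduced the same factor to $\sqrt L$. However, the theorem in~\cite{flexidrop} keeps $\bp$ fixed, while the algorithm chooses $\bp$ from the data. To bound the class that the algorithm searches, one must consider all pairs $(W,\bp)$ with $\pen(W,\bp)\le\rho$.

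In this paper, we show that this class can be much richer than any of its fixed-rate subclasses. Multiplying a layer's retention probabilities by a number and dividing its weights by that number leaves the penalty unchanged, but changes the noise. A graph can be wired so that different nodes detect different properties of the noise. We use this to store an order of $L\log L$ arbitrary bits in fewer than $L$ rates, with an output gap of $\rho/64$.

Two conventions for the masks appear in~\cite{flexidrop}. Its Section~III draws a separate mask at each node, as entrywise dropout on the feature matrix does. Its Section~IV, which contains Theorem~5, uses one mask for all nodes. We use the first convention, which we call \emph{node-wise} masks. Our results limit how far the bound can be improved when it is extended to learned rates and node-wise masks. They do not contradict the fixed-rate, shared-mask statement.

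Our contributions, all in the setting of Section~\ref{sec:model}, are the following.
\begin{itemize}
\item We prove that the depth factor in any bound of order $\rho/\sqrt N$ is at least a constant times $\sqrt{L\log L}$, already for a ReLU architecture of width two (Theorem~\ref{thm:lower}). The logarithm uses large graphs and very small retention probabilities. Dropout rates $0$ and $1/2$ suffice to force $\sqrt L$. With fixed rates, this architecture needs no depth factor.
\item We prove an upper bound for ReLU networks of bounded width (Theorem~\ref{thm:upper}). It matches the lower bound when $\log N$ and $L$ are polynomially related. If nonzero retention probabilities must be at least $2^{-L}$, it shows that $\sqrt{L\log L}$ is the optimal depth factor over all graph sizes.
\item We construct a nondecreasing $1$-Lipschitz activation for which two-layer networks have complexity of order at least $\rho\sqrt{\log N/N}$ on suitable graphs (Theorem~\ref{thm:act}). Thus no depth factor works for all Lipschitz activations.
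\end{itemize}

\section{Related Work}
\paragraph{\textbf{Depth in norm-based bounds}}
Removing one layer at a time gives a factor $2^L$~\cite{nts}. Golowich et al.~\cite{grs} obtained $\sqrt L$ under Frobenius constraints and $\sqrt{L+\log d}$ under $\ell_1$ constraints. Sellke~\cite{sellke} and Shamir~\cite{shamir} obtained further bounds by also constraining operator norms. The lower bounds in~\cite{bft,grs} do not grow with depth once the product of norms is fixed. Lv~\cite{lv} gave a lower bound for graph convolutional networks with one hidden layer. These works concern deterministic networks.

\paragraph{\textbf{Dropout}}
Gao and Zhou~\cite{gao} and Arora et al.~\cite{arora} studied Rademacher complexity at a fixed dropout rate. Zhai and Wang~\cite{zhai} introduced the use of a Rademacher bound as a penalty for learning the rates of a feedforward network, and FlexiDrop~\cite{flexidrop} takes this approach for GNNs. We know of no earlier lower bound that grows with depth under the penalty~\eqref{eq:pen}.

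\paragraph{\textbf{Dropout and hyperparameters on graphs}}
Papp et al.~\cite{papp} showed that dropping nodes lets a GNN distinguish neighborhoods that it otherwise cannot. Our construction relies on a related effect. Du, Huang and Sharma~\cite{du} proved that one hyperparameter of label propagation can have pseudo-dimension $\Theta(\log N)$. Pseudo-dimension allows arbitrarily small gaps between outputs, whereas our Rademacher bounds need a gap independent of $L$ and $N$.

Our moment calculation is the usual one for percolation and random subgraph thresholds~\cite{lyons,kk}. Obtaining a logarithmic number of bits per parameter is familiar from VC lower bounds for threshold networks~\cite{maass}. Here the bits are carried by dropout rates at a fixed value of the penalty.

\section{Theoretical Analysis}
This section gives two tools for estimating Rademacher complexity, defines the model, and treats a two-layer example. We write $[n]=\{1,\dots,n\}$. The letter $c$ denotes a positive absolute constant that may change between occurrences.

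\subsection{Rademacher complexity}
A \emph{sample} $\mathcal S$ consists of a set $\mathcal V$ of $N$ nodes, features $\mathbf x_u\in[-1,1]^d$, labels $y_u\in[C]$ with $C\ge2$, and row-stochastic aggregation matrices $(a^{(l)}_{u,v})$. The loss is the cross-entropy $\ell(z,y)=\log\sum_je^{z_j}-z_y$. It is $2$-Lipschitz in $z$ for the sup norm.

\begin{definition}
For a class $\cF$ of maps $\mathcal V\to\mathbb R^C$ and independent uniform signs $\epsilon_u$, let
\[
\Rad(\ell\circ\cF):=\E_\epsilon\sup_{F\in\cF}\frac1N\sum_{u\in\mathcal V}\epsilon_u\,\ell(F(u),y_u).
\]
\end{definition}

Write $\|F\|_\infty=\max_{u,j}|F_j(u)|$. For upper bounds we use Dudley's entropy integral~\cite{dudley}, \cite[Ch.~27]{ssbd}, combined with the Lipschitz property of $\ell$.

\begin{lemma}\label{lem:dudley}
Suppose that $\|F\|_\infty\le\rho$ on $\cF$, and that for each $\eta\in(0,1]$ the class is covered by $\mathcal N(\eta)$ sup-norm balls of radius $\eta\rho$. Then
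\[
\Rad(\ell\circ\cF)\le\frac{c\rho}{\sqrt N}\int_0^1\sqrt{\log\mathcal N(\eta)}\,d\eta .
\]
\end{lemma}

For lower bounds we use the standard argument that repeats shattered points.

\begin{lemma}\label{lem:shatter}
Let all labels equal $1$, and let $U_1,\dots,U_K\subseteq\mathcal V$ be disjoint sets of size at least $N/(4K)$. Let $t\ge0$ and $\gamma>0$. Suppose that for every $b\in\{0,1\}^K$ some $F\in\cF$ equals $(-\phi_j,0,\dots,0)$ on $U_j$ for each $j$, where $\phi_j\ge t+\gamma$ if $b_j=1$ and $0\le\phi_j\le t$ if $b_j=0$. Then
\[
\Rad(\ell\circ\cF)\ge\gamma\sqrt{\frac{K}{128N}} .
\]
\end{lemma}

\begin{proof}
The loss on $U_j$ is $\psi(\phi_j)$, where $\psi(\phi)=\log(1+(C-1)e^\phi)$ has derivative at least $1/2$ on $[0,\infty)$. Put $\lambda=(\psi(t)+\psi(t+\gamma))/2$ and $E_j=\sum_{u\in U_j}\epsilon_u$. Choose $F$ according to $b_j=\mathbf 1\{E_j>0\}$. Then $E_j(\psi(\phi_j)-\lambda)\ge\gamma|E_j|/4$.

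The terms $\lambda E_j$ have mean zero. So do the contributions of nodes outside $\bigcup_jU_j$, since their signs are independent of $F$. Khintchine's inequality~\cite{szarek} gives $\E|E_j|\ge\sqrt{|U_j|/2}$. Hence $N\Rad(\ell\circ\cF)\ge(\gamma K/4)\sqrt{N/(8K)}$.
\end{proof}

In each application, at least $N/2$ nodes are available for the sets $U_j$, and $K\le N/2$. Dividing them as evenly as possible gives the required sizes.

\subsection{Dropout with learned rates}\label{sec:model}
\textbf{Setup.} Fix widths $k_0=d,k_1,\dots,k_L=C$ and an activation $\sigma$. Layer $l$ has weights $W^{(l)}\in\mathbb R^{k_{l-1}\times k_l}$ and retention probabilities $\bp^{(l)}\in[0,1]^{k_{l-1}}$. The masks $\theta^{(l)}_{v,i}\sim\mathrm{Bernoulli}(p^{(l)}_i)$ are independent over $l$, $v$ and $i$. Starting from $h^{(0)}(v)=\mathbf x_v$, set
\begin{equation}\label{eq:net}
f^{(l)}_j(u)=\sum_{v\in\mathcal V}a^{(l)}_{u,v}\sum_{i=1}^{k_{l-1}}\theta^{(l)}_{v,i}\,h^{(l-1)}_i(v)\,W^{(l)}_{i,j},
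\qquad h^{(l)}_j(u)=\sigma\big(f^{(l)}_j(u)\big).
\end{equation}
The aggregation coefficients do not depend on the parameters or the masks. As in~\cite{flexidrop}, the output is the average $F_{W,\bp}(u)=\E_\theta f^{(L)}(u)$. For $\rho>0$, the classes with fixed and with learned rates are
\[
\cF_\rho(\bp):=\{F_{W,\bp}:\pen(W,\bp)\le\rho\},\qquad
\cF_\rho:=\bigcup_{\bp}\cF_\rho(\bp).
\]
We call a sample \emph{plain} if every feature and label equals $1$ and every layer takes the mean over in-neighbors in the same directed graph. Self-loops are allowed.

\textbf{A two-layer example.} Without a restriction on the activation, one learned rate already rules out the order $N^{-1/2}$.

\begin{theorem}\label{thm:act}
There is a nondecreasing $1$-Lipschitz function $\sigma$ with $\sigma(0)=0$ that has the following property. For $L=2$, widths $(1,1,2)$ and every $N\ge16$, some plain sample satisfies
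\[
\Rad(\ell\circ\cF_\rho)\ge\frac{\rho}{31}\sqrt{\frac{\lfloor\log_4(N/4)\rfloor}{N}} .
\]
\end{theorem}

\begin{proof}
Let $(\beta_i)_{i\ge1}$ be a binary sequence in which every finite word occurs infinitely often. Let $\sigma$ be continuous, vanish on $(-\infty,1]$, and have slope $\beta_i$ on $(4^{i-1},4^i)$. Then $\sigma(4^i)/4^i$ is at least $3/4$ if $\beta_i=1$ and at most $1/4$ if $\beta_i=0$.

Put $K=\lfloor\log_4(N/4)\rfloor$. Take $4^K$ leaves with self-loops and $K$ hubs, where hub $j$ has $4^j$ of the leaves as its in-neighbors. This uses at most $N/2$ nodes. Divide the others into $U_1,\dots,U_K$, and give each node of $U_j$ hub $j$ as its only in-neighbor.

For an integer $s\ge K+2$, set $p^{(1)}=4^{-s}$, $W^{(1)}=4^s$, $p^{(2)}=1$ and $W^{(2)}=(-\rho,0)$. The penalty is $\rho$. The output on $U_j$ is $(-\rho\,\E\sigma(\Lambda B),0)$, where $\Lambda=4^{s-j}$ and $B\sim\mathrm{Bin}(4^j,4^{-s})$. Both $\sigma(\Lambda B)$ and $B\sigma(\Lambda)$ lie in $[0,\Lambda B]$, and they agree when $B\le1$. Since $\E B=1/\Lambda$,
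\[
\Big|\E\sigma(\Lambda B)-\frac{\sigma(\Lambda)}{\Lambda}\Big|\le\Lambda\,\E[B(B-1)]\le\frac1\Lambda\le\frac1{16}.
\]
The choice of $s$ makes $(\beta_{s-1},\dots,\beta_{s-K})$ any prescribed word. Apply Lemma~\ref{lem:shatter} with $t=5\rho/16$ and $\gamma=3\rho/8$.
\end{proof}

This example uses an activation that behaves differently at different scales. ReLU is positively homogeneous, so it requires another construction.

\section{Learned Rates in Deep ReLU Networks}
From now on $\sigma(z)=\max\{z,0\}$ and $L\ge3$. We prove the lower bound, then the upper bound, and then compare them.

\subsection{Setup}
Put $n=L-2$. The \emph{thin architecture} has widths
\[
(k_0,\dots,k_L)=(1,\dots,1,2,1,2).
\]
Its first $n$ layers have scalar inputs, and we write $p_1,\dots,p_n$ for their retention probabilities. Our graphs are assembled from the following pieces.

\begin{definition}[Probe]
A probe is specified by a finite list of coordinates. Coordinate $\alpha$ has $q_\alpha\ge1$ possible values and lives on a nonempty interval $I_\alpha\subseteq[n]$. For $l\in[n+1]$, level $l$ has one node for each assignment of values to the coordinates with $l\in I_\alpha$. If there are no such coordinates, the level has one node. In particular, level $n+1$ is a single node, the root.

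The in-neighbors of a node at level $l+1$ are the nodes at level $l$ that agree with it on their common coordinates. Nodes at level $1$ have self-loops.
\end{definition}

For $T\subseteq[n]$, let
\[
Q(T):=\prod_{\alpha:\,I_\alpha\cap T\ne\emptyset}q_\alpha .
\]
Since each $I_\alpha$ is an interval, the paths of length $n$ from level $1$ to the root correspond exactly to the $Q([n])$ assignments $\omega$ of all coordinates. Write $\omega_l$ for the node of this path at level $l$. For $p_1,\dots,p_n>0$, define the normalized number of surviving paths
\[
Z:=\frac1{Q([n])}\sum_\omega\prod_{l=1}^n\frac{\theta^{(l)}_{\omega_l,1}}{p_l}.
\]
Its mean is one for all rates. We call the probe \emph{stable} if $\Var Z\le1/8$, and \emph{cut} if $\Prob(Z=0)\ge1/2$. A family of probes is \emph{shattered} if, for each subfamily, some choice of rates makes that subfamily cut and all the other probes stable.

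\subsection{Lower bound on Rademacher complexity}
\begin{theorem}\label{thm:lower}
Consider the thin ReLU architecture with node-wise masks, and let $n=L-2\ge1$.
\begin{enumerate}
\item[(a)] If $N\ge40n^3$, some plain sample satisfies
\[
\Rad(\ell\circ\cF_\rho)\ge\frac{\rho}{725}\sqrt{\frac nN}.
\]
Only the retention probabilities $1/2$ and $1$ are needed.
\item[(b)] If $m$ is a power of two with $2\le m\le n/2$ and $N\ge n^32^{6m^3}$, some plain sample satisfies
\[
\Rad(\ell\circ\cF_\rho)\ge\frac{\rho}{4600}\sqrt{\frac{n\log_2m}{N}}.
\]
Only retention probabilities in $[2^{-5m^2},1]$ are needed.
\item[(c)] If $N\ge(2L)^4$, some plain sample satisfies
\[
\Rad(\ell\circ\cF_\rho)\ge c\rho\sqrt{\frac{L\min\{\log L,\log\log N\}}{N}}.
\]
\end{enumerate}
\end{theorem}

We need two lemmas. The first estimates $Z$, and the second shows that two further layers can tell stable probes from cut ones.

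\begin{lemma}\label{lem:moments}
Let $R(T):=\big(Q(T)\prod_{l\in T}p_l\big)^{-1}$. Then $\Prob(Z>0)\le1/R(T)$ for every nonempty $T\subseteq[n]$, and
\[
\Var Z=\sum_{T\ne\emptyset}\frac1{Q(T)}\prod_{l\in T}\Big(\frac1{p_l}-1\Big)\le\sum_{T\ne\emptyset}R(T).
\]
\end{lemma}

\begin{proof}
There are exactly $Q(T)$ distinct tuples $(\omega_l)_{l\in T}$. If $Z>0$, all masks on one of these tuples equal one. A union bound gives the first claim.

For independent uniform assignments $\omega$ and $\omega'$, independence of the masks gives
\[
\E Z^2=\E_{\omega,\omega'}\prod_{l=1}^n\Big(1+\Big(\frac1{p_l}-1\Big)\mathbf 1\{\omega_l=\omega'_l\}\Big).
\]
The two paths agree at all levels in $T$ with probability $1/Q(T)$. Expand the product and subtract $(\E Z)^2=1$.
\end{proof}

\begin{lemma}\label{lem:readout}
Suppose that $K$ probes, each with at most $M$ nodes, are shattered, and that $K(2M+1)\le N/2$. Then, for the thin architecture, some plain sample on $N$ nodes satisfies
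\[
\Rad(\ell\circ\cF_\rho)\ge\frac{\rho}{725}\sqrt{\frac KN}.
\]
\end{lemma}

\begin{proof}
Take two disjoint copies of each probe, and add a hub whose in-neighbors are their two roots. Divide the remaining nodes into $U_1,\dots,U_K$, and give each node of $U_j$ hub $j$ as its only in-neighbor. Given $p_1,\dots,p_n$, set
\[
W^{(l)}=\frac1{p_l}\ \ (l<n),\qquad W^{(n)}=\frac1{p_n}(1,1),\qquad
W^{(n+1)}=\begin{pmatrix}1\\-1\end{pmatrix},\qquad W^{(n+2)}=(-\rho,0),
\]
with $\bp^{(n+1)}=(\frac12,\frac12)$ and $\bp^{(n+2)}=1$. The last layer contributes $\rho$ to the product~\eqref{eq:pen}, and every other layer contributes $1$.

The first $n$ layers produce nonnegative values, so ReLU does not change them. The nodes on any one level of a probe have equal in-degrees, so all paths receive the same aggregation weight. Hence $h^{(n)}$ equals $(Z,Z)$ and $(Z',Z')$ at the two roots below a hub, where $Z'$ is an independent copy of $Z$.

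At the hub, $f^{(n+1)}=(\zeta Z+\zeta'Z')/2$. Here $\zeta$ and $\zeta'$ are differences of two fair masks. They take the values $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$, independently of each other and of $Z,Z'$. Since $f^{(n+1)}$ is symmetric, the output on the corresponding set $U_j$ is $(-\phi,0)$ with
\[
\phi=\frac\rho4\,\E|\zeta Z+\zeta'Z'|
=\frac\rho4\Big(\frac{\E Z+\E Z'}4+\frac{\E(Z+Z')}8+\frac{\E|Z-Z'|}8\Big)
=\rho\Big(\frac3{16}+\frac{\E|Z-Z'|}{32}\Big).
\]
For a stable probe, $\E|Z-Z'|\le\sqrt{2\Var Z}\le1/2$. For a cut probe,
\[
\E|Z-Z'|\ge\E[Z\mathbf 1\{Z'=0\}]+\E[Z'\mathbf 1\{Z=0\}]=2\Prob(Z=0)\ge1.
\]
Lemma~\ref{lem:shatter} applies with $t=13\rho/64$ and $\gamma=\rho/64$, and $64\sqrt{128}<725$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Part (a).} For $j\in[n]$, let probe $j$ have one coordinate with $9n$ values on each singleton $\{l\}$ with $l\ne j$. Take every $p_l$ in $\{1/2,1\}$. If $p_j=1/2$, the probe is cut, by Lemma~\ref{lem:moments} with $T=\{j\}$. If $p_j=1$, the variance formula gives
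\[
\Var Z\le\Big(1+\frac1{9n}\Big)^{n-1}-1\le e^{1/9}-1\le\frac18 .
\]
These $n$ probes are therefore shattered. Each has at most $9n^2$ nodes, so Lemma~\ref{lem:readout} applies.

\emph{Part (b): the rates.} Put $g=2m+5$. Among the first $n$ layers, choose $J=\lfloor n/(2m)\rfloor$ disjoint blocks of $2m$ consecutive layers. Divide each block into pairs $\{l_i,l_i+1\}$, indexed by $i=0,\dots,m-1$. Each block stores its own permutation $\pi$ of $\{0,\dots,m-1\}$ through
\[
p_{l_i}=2^{-g(1+\pi(i))},\qquad p_{l_i+1}=2^{-g(m-\pi(i))}.
\]
Set $p_l=1$ in any unused layer. Thus $p_l\ge2^{-gm}\ge2^{-5m^2}$ for all $l$.

\emph{The probes.} Fix a block, a value $r\in\{0,\dots,m-1\}$, and one of the $\log_2m$ binary positions. Let $\delta_i$ be the digit of $i$ in that position, and put $s_r=\sum_{j=0}^{m-1}|j-r|$. We build a probe that reports $\delta_{\pi^{-1}(r)}$. Its coordinates, which do not depend on the permutations, are as follows.
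\[
\begin{array}{l|l}
\text{interval}&\text{number of values}\\\hline
{[n]}&q_0:=2^{g(s_r+1)-1}\\
\{l_i\}\text{ for each }i&2^{g(1+r-\delta_i)}\\
\{l_i+1\}\text{ for each }i&2^{g(m-r-\delta_i)}\\
\{l_i,l_i+1\}\text{ for each }i&2^{g\delta_i}\\
\{l\}\text{ for each }l\in[n]\text{ outside the block}&2n\,2^{gm}
\end{array}
\]
All exponents are nonnegative integers.

For nonempty $T$, the quantity $R(T)$ is the product of $1/q_0$, one factor for each pair in the block, and one factor for each element of $T$ outside the block. Each factor of the last kind is at most $1/(2n)$. The factor of pair $i$ is
\[
1,\qquad 2^{g(\pi(i)-r)},\qquad 2^{g(r-\pi(i))},\qquad\text{or}\qquad 2^{g\delta_i},
\]
according as $T$ contains neither layer of the pair, only the first, only the second, or both. The largest of these is $2^{g\max\{|\pi(i)-r|,\delta_i\}}$. Because $\pi$ is a permutation,
\begin{equation}\label{eq:key}
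\sum_{i=0}^{m-1}\max\{|\pi(i)-r|,\delta_i\}=s_r+\delta_{\pi^{-1}(r)}.
\end{equation}
Thus the product of the largest factors depends on $\pi$ only through the desired digit.

Suppose that this digit is $1$. Choose $T$ inside the block to attain the largest factor in each pair. It is nonempty, since it contains the pair with index $\pi^{-1}(r)$. By~\eqref{eq:key}, $R(T)=2^{g(s_r+1)}/q_0=2$. The probe is cut by Lemma~\ref{lem:moments}.

Suppose that the digit is $0$. Summing over the four choices in each pair and the two choices in each other layer gives
\[
\Var Z\le\frac{4^m2^{gs_r}}{q_0}\Big(1+\frac1{2n}\Big)^n\le2^{2m+2-g}=\frac18 .
\]
The probe is stable.

\emph{A shattered subfamily.} We have defined $K_0=Jm\log_2m$ probes, and their reports determine all $J$ permutations. The number of distinct report vectors is therefore
\[
(m!)^J\ge m^{mJ/2}=2^{K_0/2}.
\]
By the Sauer--Shelah lemma~\cite[Lemma~6.10]{ssbd}, a set of binary vectors of length $K_0$ that shatters no more than $K_0/10$ positions has size at most $\sum_{i\le K_0/10}\binom{K_0}{i}\le2^{0.47K_0}$. Hence some $K>K_0/10$ probes are shattered. Since $n/(4m)\le J\le n/(2m)$,
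\[
\frac{n\log_2m}{40}\le K\le\frac{n\log_2m}{2}.
\]

\emph{Size of the graph.} We have $s_r+1+m\le m(m-1)/2+1+m\le m^2$ and $g\le5m$. Each level of a probe thus has at most $2n\,q_02^{gm}\le2n\,2^{5m^3}$ nodes. With $M=2n^22^{5m^3}+1$,
\[
K(2M+1)\le\tfrac52n^3(\log_2m)\,2^{5m^3}\le\tfrac12n^32^{6m^3}\le N/2 .
\]
Lemma~\ref{lem:readout} proves (b), since $725\sqrt{40}<4600$.

\emph{Part (c).} Let $m_0=\min\{n/2,(\frac1{24}\log_2N)^{1/3}\}$, and note that $n\ge L/3$. If $m_0<2$, then $\min\{L,\log N\}\le192$ and (a) suffices. Otherwise let $m$ be the largest power of two not exceeding $m_0$. Then $n^32^{6m^3}\le N^{3/4}N^{1/4}=N$, so (b) applies. Moreover, $\min\{L,\log N\}\le m_0^8\le m^{16}$, which gives the claim.
\end{proof}

The products $p_lW^{(l)}$ are the same in all the networks used above. In the usual parametrization that divides each mask by its retention probability, these networks have identical weights and differ only in their rates.

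The bounds also hold on weighted undirected graphs with random-walk aggregation. Place the hubs at level $n+2$ and the sets $U_j$ at level $n+3$. Replace each arc into a node $u$ at level $l$, from a node $v$, by an undirected edge of weight $a_{u,v}\varepsilon^l$. As $\varepsilon\to0$, the random-walk matrix tends to $(a_{u,v})$. The proof uses finitely many networks, each continuous in this matrix, and its constants have slack.

\subsection{Upper bound on Rademacher complexity}
\begin{theorem}\label{thm:upper}
Consider ReLU networks with node-wise masks and all widths, including $d$ and $C$, at most $k$. Let $\mathcal S$ be any sample with $N\ge3$.
\begin{enumerate}
\item[(a)] With learned rates,
\[
\Rad(\ell\circ\cF_\rho)\le c\rho\sqrt{\frac{k^2L\log(kL)+kL\log\log N}{N}}.
\]
\item[(b)] If nonzero retention probabilities are restricted to $[2^{-L},1]$, the term $kL\log\log N$ can be deleted.
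\item[(c)] For the thin architecture and every fixed $\bp$, we have $\Rad(\ell\circ\cF_\rho(\bp))\le c\rho/\sqrt N$.
\end{enumerate}
\end{theorem}

We first normalize the parameters. Let $b_l$ be the $l$-th factor in~\eqref{eq:pen}. If some $b_l$ is zero, the output is zero. Otherwise put
\[
\bar W^{(l)}_{i,j}=p^{(l)}_iW^{(l)}_{i,j}/b_l,\qquad \xi^{(l)}_{v,i}=\theta^{(l)}_{v,i}/p^{(l)}_i .
\]
If $p^{(l)}_i=0$, row $i$ of $\bar W^{(l)}$ vanishes, and we reset $p^{(l)}_i$ to $1$ before defining $\xi$. By the Cauchy--Schwarz inequality, every column of $\bar W^{(l)}$ has $\ell_1$ norm at most one. We call such weights \emph{normalized}.

Let $G_{\bar W,\bp}$ be the mean output of~\eqref{eq:net} with $(\xi,\bar W)$ in place of $(\theta,W)$. By homogeneity, $F_{W,\bp}=\pen(W,\bp)\,G_{\bar W,\bp}$. After absorbing $\pen(W,\bp)/\rho\le1$ into the last layer, every member of $\cF_\rho$ has the form $\rho\,G_{\bar W,\bp}$ with normalized weights and positive retention probabilities. The next two lemmas concern such parameters.

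\begin{lemma}\label{lem:lip}
All pre-activations of a normalized network satisfy $\E|f^{(l)}_j(u)|\le1$. For two normalized networks,
\[
\|G_{\bar W,\bp}-G_{\tilde W,\tilde\bp}\|_\infty\le\sum_{l=1}^L\Big(\max_j\|\bar W^{(l)}(:,j)-\tilde W^{(l)}(:,j)\|_1+2\max_i\big|\log p^{(l)}_i-\log\tilde p^{(l)}_i\big|\Big).
\]
\end{lemma}

\begin{proof}
The variables $\xi^{(l)}_{v,i}$ are nonnegative, have mean one, and are independent of $h^{(l-1)}$. The first claim follows by induction.

Couple the two networks by generating corresponding masks from the same uniform random variable. If $\tilde p\le p$, then $\E|\xi-\tilde\xi|=2(1-\tilde p/p)\le2\log(p/\tilde p)$. In each summand of~\eqref{eq:net}, write
\[
\xi\bar Wh-\tilde\xi\tilde W\tilde h=\xi\bar W(h-\tilde h)+\xi(\bar W-\tilde W)\tilde h+(\xi-\tilde\xi)\tilde W\tilde h .
\]
Take absolute values and expectations, and use the first claim. It follows that layer $l$ increases $\max_{u,j}\E|f_j(u)-\tilde f_j(u)|$ by at most the $l$-th term of the stated sum.
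\end{proof}

Lemma~\ref{lem:lip} does not yet give a finite cover, because $\log p$ is unbounded. The next lemma truncates its range. It is uniform in the other retention probabilities, however small they are.

\begin{lemma}\label{lem:small}
Suppose that $\bar W$ is normalized, that $\bp$ and $\tilde\bp$ differ in one entry, and that both values of this entry lie in $(0,\tau]$. Then $\|G_{\bar W,\bp}-G_{\bar W,\tilde\bp}\|_\infty\le4N\tau$.
\end{lemma}

\begin{proof}
Let the entry be $p=p^{(l)}_i$, and fix an output node $u$ and a class $j$. For an array $z\in\mathbb R^{\mathcal V\times[k_{l-1}]}$, let $\Phi(z)$ be the mean of $f^{(L)}_j(u)$ when the masked input $\xi^{(l)}\odot h^{(l-1)}$ of layer $l$ is replaced by $z$. The function $\Phi$ is positively homogeneous and does not depend on $p$.

Let $\mu_{v,i'}$ be the sum, over computation paths from $(v,i')$ to $(u,j)$, of the product of the aggregation coefficients and absolute weights on the path. Normalization gives $\sum_{v,i'}\mu_{v,i'}\le1$. Since ReLU is $1$-Lipschitz and the later masks $\xi$ are independent with mean one,
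\[
|\Phi(z)-\Phi(z')|\le\|z-z'\|_\mu,\qquad\|z\|_\mu:=\sum_{v,i'}\mu_{v,i'}|z_{v,i'}| .
\]

Write the actual masked input as $z=z_0+\sum_v\theta_vz_v/p$. Here $\theta_v=\theta^{(l)}_{v,i}$, the array $z_v$ has the single entry $h^{(l-1)}_i(v)$ at position $(v,i)$, and $z_0$ contains the other features. These arrays are independent of $(\theta_v)_v$, and their law does not depend on $p$. Lemma~\ref{lem:lip} gives $\E\|z_0\|_\mu+\sum_v\E\|z_v\|_\mu\le1$. Define
\[
D:=\Phi(z)-\Phi(z_0)-\sum_v\frac{\theta_v}{p}\Phi(z_v).
\]
If no $\theta_v$ equals one, then $D=0$. If exactly one does, homogeneity gives
\[
|D|\le|\Phi(z_0+z_v/p)-\Phi(z_v/p)|+|\Phi(z_0)|\le2\|z_0\|_\mu .
\]
This case has probability at most $Np$. If at least two do, we use $|D|\le2\sum_v\theta_v\|z_v\|_\mu/p$. For each $v$, the probability that $\theta_v=1$ and some other $\theta_{v'}=1$ is at most $Np^2$. Together these estimates give $\E|D|\le2Np$.

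Thus the output $\E\Phi(z)$ is within $2Np$ of $\E\Phi(z_0)+\sum_v\E\Phi(z_v)$, which does not depend on $p$. Apply this to both values of the entry.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $\eta\in(0,1]$ and put $\tau=\eta/(12kLN)$. Modify a normalized network in three steps.
\begin{enumerate}
\item Raise each retention probability below $\tau$ to $\tau$, one at a time.
\item Round each $\log p^{(l)}_i$ toward zero to a multiple of $\eta/(6L)$.
\item Round each weight toward zero to a multiple of $\eta/(3kL)$.
\end{enumerate}
By Lemmas~\ref{lem:small} and~\ref{lem:lip}, each step changes the output by at most $\eta/3$. Counting the resulting networks gives
\begin{align*}
\log\mathcal N(\eta)&\le k^2L\log\Big(1+\frac{6kL}\eta\Big)+kL\log\Big(1+\frac{6L}\eta\log\frac{12kLN}\eta\Big)\\
&\le c\Big(k^2L\log\frac{kL}\eta+kL\log\log N\Big).
\end{align*}
Lemma~\ref{lem:dudley} proves (a). For (b), omit the first step. Each rounded retention probability then has at most $1+6L^2/\eta$ possible values.

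For (c), the weights $\bar W^{(l)}$ with $2\le l<n$ are scalars acting on nonnegative inputs. If one is nonpositive, the output is zero. Otherwise, homogeneity lets us set them all to one and move their product into the last layer. At most seven free weights remain, all in $[-1,1]$. Lemma~\ref{lem:lip} gives $\mathcal N(\eta)\le(1+14/\eta)^7$, and Lemma~\ref{lem:dudley} applies.
\end{proof}

\subsection{Consequences for FlexiDrop}
For an architecture of depth $L$, define its \emph{optimal depth factor} as
\[
\kappa:=\sup_{N\ge3}\ \sup_{\mathcal S:\,|\mathcal V|=N}\frac{\sqrt N}{\rho}\,\Rad(\ell\circ\cF_\rho).
\]
This is the smallest number that could replace $2^LC\sqrt{2\log(2d)}$ in a version of the FlexiDrop bound for learned rates and node-wise masks.

\begin{corollary}
Fix $k\ge2$. Consider ReLU architectures with $L\ge3$, all widths at most $k$, and $k_{L-2},k_L\ge2$.
\begin{enumerate}
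\item[(a)] The optimal depth factor satisfies $\kappa\ge c\sqrt{L\log L}$.
\item[(b)] If nonzero retention probabilities are restricted to $[2^{-L},1]$, then $\kappa=\Theta_k(\sqrt{L\log L})$.
\item[(c)] Fix $0<a\le b$. If $N\ge(2L)^4$ and $L^a\le\log N\le L^b$, then with unrestricted rates
\[
\sup_{\mathcal S:\,|\mathcal V|=N}\Rad(\ell\circ\cF_\rho)=\Theta_{k,a,b}\Big(\rho\sqrt{\frac{L\log L}{N}}\Big).
\]
\end{enumerate}
\end{corollary}

\begin{proof}
Embed the thin architecture by giving the extra units zero weights and zero retention probabilities. The penalty is unchanged, and Lemma~\ref{lem:shatter} allows any $C\ge2$, so Theorem~\ref{thm:lower} still applies.

For $L\ge20$, use Theorem~\ref{thm:lower}(b) with the largest power of two $m\le\sqrt{L/5}$. Its retention probabilities are at least $2^{-L}$. For $L<20$, use Theorem~\ref{thm:lower}(a). This proves (a) and the lower bound in (b). The upper bound in (b) is Theorem~\ref{thm:upper}(b). In (c) we have $a\log L\le\log\log N\le b\log L$, so Theorems~\ref{thm:lower}(c) and~\ref{thm:upper}(a) match.
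\end{proof}

\section{Conclusion}
With node-wise masks, learned dropout rates add capacity that the FlexiDrop penalty does not measure. For a ReLU architecture of width two, the depth factor is bounded when the rates are fixed and is at least of order $\sqrt{L\log L}$ when they are learned. At bounded width this order is attained if nonzero retention probabilities are at least $2^{-L}$, or if $\log N$ and $L$ are polynomially related.

These are worst-case statements about the hypothesis class, and they do not determine the test error of a particular training run. Two questions remain open. One is the gap between the minimum and the maximum of $\log L$ and $\log\log N$ outside the matching range. The other is whether the upper bound can be made independent of width.

\end{document}
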